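\documentclass[a4paper]{article}

\usepackage{a4wide}
\usepackage[UKenglish]{babel}
\usepackage{amssymb,amsthm,mathtools,mathrsfs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}\newtheorem{remark}[theorem]{Remark}

\DeclarePairedDelimiter\abs{\lvert}{\rvert}
\DeclarePairedDelimiter\ave{\langle}{\rangle}
\DeclarePairedDelimiter\norm{\lVert}{\rVert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathscr{E}}
\newcommand{\cS}{\mathscr{S}}
\newcommand{\cV}{\mathscr{V}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\sd}{\operatorname{sd}}

\allowdisplaybreaks

\begin{document}
\title{Sharp bounds on the control effort for uncertainty damping \\ in a Fokker-Planck traffic model}
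\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how much quadratic control effort is needed, at equilibrium, to dampen the scattering of the fundamental diagram in the uncertain Fokker-Planck traffic model of Tosin and Zanella. The density is fixed and the uncertain parameter ranges in a compact interval. Their damping rate, inversely proportional to the effort, is optimal among the controls which see only the speed of their own vehicle and keep the mean speed away from its extreme values. Memoryless controls which also see the leading vehicle make the scattering arbitrarily small with bounded effort, without knowing the uncertain parameter. The threshold effort is comparable to the mean absolute deviation of the uncontrolled mean speed, whereas it is comparable to the variance if the parameter is known. In the limit of small uncertainty we determine the whole optimal trade-off between effort and scattering, with exact constants. In this limit, for a given effort per equipped vehicle, the critical penetration rate scales like the square root of the uncontrolled scattering.
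\end{abstract}

\section{Introduction}
Driver-assist devices act on single vehicles, but much of their interest lies in what they do to the whole traffic stream. Kinetic theory connects these two scales: a feedback is inserted in the binary interactions of a fraction of the vehicles, called the \textit{penetration rate}, and its effect is read from the resulting equilibria. This approach builds on the binary control of Boltzmann-type equations~\cite{AHP} and has been applied to traffic in~\cite{CPT,DTZ,PTZ,TZ19}, among others.

Tosin and Zanella~\cite{TZ} used it against \textit{uncertainty}. In their model the interactions contain a random parameter $z$, so that the equilibrium mean speed is random too. Its standard deviation $\varsigma_\infty$ measures the scattering of the fundamental diagram. They design an \textit{uncertain} control, which knows $z$, and a \textit{deterministic} one, which does not. The two lead to the same Fokker-Planck equation and to the estimate $\varsigma_\infty\lesssim 1/p^\ast$, where $p^\ast$ is the penetration rate divided by the control penalisation. Damping for vanishing penalisation has since been obtained in models of tumour growth~\cite{Med} and of epidemics~\cite{FMZ}. For linear systems, $\mathcal{H}_\infty$ bounds uniform in the number of agents are proved in~\cite{AHS}, and the loss caused by an unknown parameter is estimated from above in~\cite{GKR}. These are guarantees for particular feedbacks. We are not aware of a lower bound valid for all binary controls in this setting, nor of a binary control ignorant of $z$ which makes the scattering arbitrarily small at bounded cost.

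In this work, we keep the Fokker-Planck model of~\cite{TZ}, at a fixed density and with $z$ in a compact interval, and we optimise over \textit{all} bounded feedbacks which are functions of the two interacting speeds. As in~\cite{TZ}, the cost is quadratic: the \textit{effort} $\cE$ is the mean square of the control at equilibrium, times the square of the penetration rate. Let $\varsigma_0$ and $\Delta_0$ be the standard deviation and the mean absolute deviation of the uncontrolled mean speed. We obtain three results.

First, the estimate of~\cite{TZ} amounts to $\varsigma_\infty\lesssim 1/\cE$. This rate cannot be improved by deterministic controls which ignore the leading vehicle, provided the mean speed stays away from $0$ and $1$ (Proposition~\ref{prop:own}). Second, general deterministic controls do much better. There is a finite \textit{critical effort} $\cE_c$, above which the scattering can be made arbitrarily small, and
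$$ \Delta_0\lesssim\cE_c\leq 2\Delta_0 $$
for every law of $z$ (Theorems~\ref{theo:lower} and~\ref{theo:upper}). Our controls bring the mean speed close to the recommended one from every initial datum. For uncertain controls the critical effort is instead of order $\varsigma_0^2$. Hence the equivalence between the two particular strategies of~\cite{TZ} does not extend to the optimal ones. Third, in the limit of small uncertainty we compute the least scattering attainable with each effort of order $\varsigma_0$ (Theorem~\ref{theo:sharp}). It is optimal to truncate the uncontrolled mean speed between two levels. The cost of the truncation is linear, with explicit constants which do not depend on the intensity of the driver noise.

Both the bounds and the construction come from one observation. A control which does not know $z$ can respond to it only through the speed distribution, which must therefore carry a signal. If the signal involves a fraction $\mu$ of the vehicles, producing it costs about $\mu$, and turning it into a correction of size $\Delta_0$ costs about $\Delta_0^2/\mu$. The use of a control for signalling goes back to Witsenhausen~\cite{Wit}, and limits valid for all feedbacks are known for fluctuations in reaction networks~\cite{LVP}. Our lower bounds use a two-point argument in the manner of Chapman and Robbins~\cite{CR}, Stein's method~\cite{Ste} and Hoeffding's decomposition~\cite{Hoe}. The construction uses metastable wells in the sense of Kramers~\cite{Kra}, shaped after the squared cosine which minimises the Fisher information on an interval, cf.~\cite{Bic}.

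Section~\ref{sect:model} recalls the model and defines the optimisation problem. Section~\ref{sect:lower} contains the lower bounds and Section~\ref{sect:upper} the construction. In Section~\ref{sect:sharp} we show that they match for small uncertainty, and in Section~\ref{sect:conclusions} we discuss the scope of the results.

\section{Scattering and effort in the controlled kinetic model}
\label{sect:model}
\subsection{Microscopic interactions and Fokker-Planck description}
We fix a density $\rho\in(0,1)$ and a noise intensity $\lambda>0$. The uncertain parameter $z$ has an arbitrary law in a compact interval $I_Z\subset(0,+\infty)$. We set
$$ P:=(1-\rho)^z, \qquad Q:=P(1-P)\leq\tfrac14. $$
In~\cite{TZ}, a vehicle with speed $v\in[0,1]$, following one with speed $v_\ast$, takes the new speed
$$ v+\gamma\bigl(P+Qv_\ast-v+\Theta u\bigr)+\sqrt{\lambda\gamma}\,D(v)X. $$
Here $\gamma>0$ is small, $X$ is a centred noise with unit variance and $u$ is the control. The Bernoulli variable $\Theta$, whose mean is the penetration rate $p$, is drawn anew at each interaction. A \textit{deterministic control} is any bounded Borel function $u=u(v,v_\ast)$. It may depend on $\rho$, $\lambda$ and the law of $z$, but not on $z$. An \textit{uncertain control} may depend on $z$ as well.

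Let $w:=pu$, which we also call the control. The quasi-invariant limit $\gamma\to0^+$ of~\cite{TZ}, with $D^2(v)=v(1-v)$, leads to the following equation for the speed distribution $f$, which we take as our model:
\begin{equation}
	\partial_tf=\frac{\lambda}{2}\partial_v^2(D^2f)-\partial_v\bigl[(A-v+W)f\bigr],
	\label{eq:FP}
\end{equation}
with no flux at the boundary and
$$ V:=\int_0^1vf\,dv, \qquad A:=P+QV, \qquad W(v):=\int_0^1w(v,v_\ast)f(v_\ast)\,dv_\ast. $$
Since $P\leq A\leq 1-(1-P)^2$, the number $A$ lies in a fixed compact interval $J\subset(0,1)$. Both controls of~\cite{TZ} reduce in this limit to
\begin{equation}
	w=p^\ast(v_d-v),
	\label{eq:TZ}
\end{equation}
where $v_d$ is a recommended speed, which we take in $(0,1)$.

The constants implied by $\lesssim$ depend only on $\rho$, $\lambda$ and a compact interval of $(0,+\infty)$ containing $I_Z$. In particular, they never depend on $\norm{w}_\infty$. We write $[y]_a^b:=\min\{\max\{y,a\},b\}$, and $\sd$ for the standard deviation.

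\subsection{Equilibria and critical effort}
We use the variable $x:=\log\frac{v}{1-v}\in\R$ and identify functions of $v$ with functions of $x$. A prime denotes $\partial_x=D^2\partial_v$. The density of $x$ is $g=D^2f$. An \textit{equilibrium} of~\eqref{eq:FP} is a probability density $g$ with vanishing flux:
\begin{equation}
	\frac{\lambda}{2}g'=(A-v+W)g.
	\label{eq:equil}
\end{equation}
Then $g>0$, $\log g$ is Lipschitz continuous and $g\in W^{1,1}(\R)$. Denoting by $\ave{\cdot}$ the average with respect to $g$, for every bounded Lipschitz function $\varphi$ of $x$ we have
\begin{equation}
	\ave*{\tfrac{\lambda}{2}\varphi'+(A-v+W)\varphi}=0.
	\label{eq:weak}
\end{equation}
For $a\in(0,1)$, we call $\beta_a$ the probability density solving $\frac{\lambda}{2}\beta_a'=(a-v)\beta_a$. Under it, $v$ has a beta law with mean $a$.

To an equilibrium we associate the mean and the mean square of the control,
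$$ r:=\iint w\,g\otimes g, \qquad E:=\iint w^2\,g\otimes g\geq\ave{W^2}\geq r^2. $$
Taking $\varphi=1$ in~\eqref{eq:weak} gives
\begin{equation}
	r=V-A=(1-Q)(V-V^0), \qquad V^0=V^0(z):=\frac{P}{1-Q}.
	\label{eq:r}
\end{equation}
Thus $V^0$ is the uncontrolled mean speed. As $dV^0/dP=(1-P^2)/(1-Q)^2$, the map $P\mapsto V^0$ is bi-Lipschitz on the range of $P$. We put
$$ \varsigma_0:=\sd(V^0(z)), \qquad \Delta_0:=\min_{c\in\R}\E_z\abs{V^0(z)-c}. $$

Given a control and a measurable choice of an equilibrium for each $z\in I_Z$, the \textit{scattering} and the \textit{effort} are
$$ \varsigma_\infty:=\sd(V(z)), \qquad \cE:=\E_z(E(z)). $$
Let $\cS(b)$ be the infimum of $\varsigma_\infty$ over all deterministic controls and all such choices with $\cE\leq b$. The \textit{critical effort} is
$$ \cE_c:=\inf\{b\geq0\,:\,\cS(b)=0\}. $$
Suppose that the root mean square of $u$ cannot exceed a value $\bar{u}$. Since $w=pu$, the scattering can then be made arbitrarily small if $p>p_c$ and cannot if $p<p_c$, where
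\begin{equation}
	p_c:=\sqrt{\cE_c}/\bar{u}.
	\label{eq:pc}
\end{equation}

\begin{remark}
\label{rem:uncertain}
For uncertain controls the problem is elementary. By~\eqref{eq:r}, $\abs{V-V^0}\leq\frac43\sqrt{E}$, hence $\varsigma_\infty\geq\varsigma_0-\frac43\sqrt{\cE}$. Conversely, let $\bar{V}:=\E_z(V^0)$. The control $w=(1-Q)(\bar{V}-V^0(z))$ has the equilibrium $\beta_{\bar{V}}$ for all $z$. So the critical effort of uncertain controls lies between $\frac{9}{16}\varsigma_0^2$ and $\varsigma_0^2$.
\end{remark}

\section{Limits to uncertainty damping by deterministic controls}
\label{sect:lower}
Throughout this section, $g_1$ and $g_2$ are equilibria of the same deterministic control for two values $z_1,z_2\in I_Z$. The related quantities carry the same subscripts.

\subsection{Controls which ignore the leading vehicle}
Under~\eqref{eq:TZ}, the equilibrium is a beta law whose mean $V$ lies between $V^0$ and $v_d$ and whose variance is $\lambda V(1-V)/(\lambda+2+2p^\ast)$. Since $E$ is $(p^\ast)^2$ times this variance plus $r^2\leq1$, we have $\cE\leq1+\lambda p^\ast/8$. Hence the estimate of~\cite{TZ} gives $\varsigma_\infty\lesssim1/(1+\cE)$. No nonlinear function of $v$ achieves a better rate.

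\begin{proposition}
\label{prop:own}
Let $w=w(v)$ be deterministic and let $\alpha\leq V(z)\leq1-\alpha$ for all $z$, with $\alpha>0$. Then $\varsigma_\infty\geq c\,\varsigma_0/(1+\cE)$, where $c>0$ depends only on $\alpha$, $\rho$, $\lambda$, $I_Z$.
\end{proposition}
\begin{proof}
In this proof the constants may depend on $\alpha$. By~\eqref{eq:equil}, $g_1/g_2$ is proportional to $\exp(tx)$ with $t:=2(A_1-A_2)/\lambda$. Symmetrising in $(x,x_\ast)$ we get
$$ V_1-V_2=\iint(v-v_\ast)\tanh\left(\frac{t(x-x_\ast)}{2}\right)g_1\otimes g_2. $$
Let $s^2:=\Var_{g_2}(v)$. Since $\abs{x-x_\ast}\geq4\abs{v-v_\ast}$ and $\abs{t}\leq2/\lambda$, it follows that $\abs{V_1-V_2}\gtrsim s^2\abs{A_1-A_2}$. Equation~\eqref{eq:weak} with $\varphi=v-V_2$ yields
$$ \frac{\lambda}{2}\bigl(V_2(1-V_2)-s^2\bigr)\leq s^2+s\sqrt{E_2}, $$
so $s^2\gtrsim1/(1+E_2)$. Moreover,
$$ A_1-A_2=(P_1-P_2)\bigl(1+(1-P_1-P_2)V_2\bigr)+Q_1(V_1-V_2), $$
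where the coefficient of $P_1-P_2$ is at least $\alpha$. Therefore $\abs{V^0_1-V^0_2}\lesssim(1+E_2)\abs{V_1-V_2}$. By Markov's inequality, we may choose $z_2$ with $E_2\leq3\cE$ and $(V_2-\E_z(V))^2\leq3\varsigma_\infty^2$. Taking the mean square in $z_1$ concludes the proof.
\end{proof}

\subsection{General binary controls}
When $w$ depends on $v_\ast$, the ratio $g_1/g_2$ is no longer explicit. We estimate instead the distance between the two equilibria. Set
$$ \tau:=\norm{g_1-g_2}_{L^1}, \qquad \epsilon:=E_1+E_2+\abs{A_1-A_2}. $$
Each equilibrium is within $O(\sqrt{E_i})$ of a beta law. The point of the next lemma is that the two are much closer to each other.

\begin{lemma}
\label{lem:TV}
We have $\norm{g_i-\beta_{A_i}}_{L^1}\lesssim\sqrt{E_i}$ and
$$ \tau\lesssim\epsilon, \qquad \abs{r_1-r_2}\leq\sqrt{2\tau(E_1+E_2)}. $$
\end{lemma}
\begin{proof}
The function $\abs{g_1\otimes g_1-g_2\otimes g_2}$ has integral at most $2\tau$ and is bounded by $g_1\otimes g_1+g_2\otimes g_2$. By the Cauchy-Schwarz inequality, for bounded $\varphi$,
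\begin{equation}
	\abs*{\int\varphi W_1g_1-\int\varphi W_2g_2}
	=\abs*{\iint\varphi(x)w\,(g_1\otimes g_1-g_2\otimes g_2)}
	\leq\norm{\varphi}_\infty\sqrt{2\tau(E_1+E_2)}.
	\label{eq:CS}
\end{equation}
The case $\varphi=1$ is the last assertion.

For $a\in J$ and a Borel set $F\subset\R$, the Stein equation $\frac{\lambda}{2}\varphi'+(a-v)\varphi=\mathbf{1}_F-\int_F\beta_a$ is solved by
$$ \varphi(x):=\frac{2}{\lambda\beta_a(x)}\int_{-\infty}^x\Bigl(\mathbf{1}_F-\int_F\beta_a\Bigr)\beta_a. $$
If $v(x)\leq a/2$ then $\frac{\lambda}{2}\beta_a(x)=\int_{-\infty}^x(a-v)\beta_a\geq\frac{a}{2}\int_{-\infty}^x\beta_a$, whence $\abs{\varphi(x)}\leq2/a$. Integrating from $+\infty$, we get likewise $\abs{\varphi(x)}\leq2/(1-a)$ if $v(x)\geq(1+a)/2$. In the remaining range $\beta_a\gtrsim1$. Thus $\norm{\varphi}_\infty\lesssim1$, and $\varphi$ is Lipschitz continuous. From~\eqref{eq:weak},
$$ \int_Fg_i-\int_F\beta_a=-\int(W_i+A_i-a)\varphi g_i. $$
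With $a=A_i$ this proves the first assertion. Now take $a=A_1$ and $F=\{g_1>g_2\}$, and subtract the identities for $i=1,2$. By~\eqref{eq:CS},
$$ \tau\lesssim\sqrt{\tau(E_1+E_2)}+\abs{A_1-A_2}, $$
and Young's inequality gives $\tau\lesssim\epsilon$.
\end{proof}

\begin{theorem}
\label{theo:lower}
Every deterministic control, with any choice of equilibria, satisfies
$$ \varsigma_\infty+\cE\gtrsim\Delta_0. $$
\end{theorem}
\begin{proof}
Let $d:=\abs{V_1-V_2}$, $d_0:=\abs{V_1^0-V_2^0}\leq1$ and $\tilde{E}:=E_1+E_2$. Then $\abs{Q_1-Q_2}\lesssim d_0$ and $\abs{A_1-A_2}\lesssim d+d_0$. By~\eqref{eq:r} and Lemma~\ref{lem:TV},
$$ d_0\lesssim d+\abs{r_1-r_2}+\abs{r_2}d_0\lesssim d+\sqrt{\tilde{E}(\tilde{E}+d+d_0)}, $$
whence $d_0\lesssim d+\tilde{E}$. Let $z_1,z_2$ be independent copies of $z$. Then $\E(d_0)\geq\Delta_0$, $\E(d)\leq\sqrt2\,\varsigma_\infty$ and $\E(\tilde{E})=2\cE$.
\end{proof}

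\subsection{The sharp cost of a small correction}
For $m\in(0,1)$, define $c_\pm:=\min_{k\in\{-m,\,1-m\}}2(\sqrt2\abs{k}\mp k)$, that is
\begin{equation}
	\begin{aligned}
		c_+&=2\min\{(\sqrt2-1)(1-m),\,(\sqrt2+1)m\}, \\
		c_-&=2\min\{(\sqrt2-1)m,\,(\sqrt2+1)(1-m)\},
	\end{aligned}
	\qquad \psi(y):=\max\{c_+y,\,-c_-y\}.
	\label{eq:psi}
\end{equation}
If $h=-k\pm\sqrt2\abs{k}$ then $k^2+y^2=2h(k+y)+(y-h)^2$. Consequently,
\begin{equation}
	\psi(k+y)\leq k^2+y^2 \qquad \forall\,y\in\R,\ k\in\{-m,\,1-m\}.
	\label{eq:tangent}
\end{equation}
Equality holds when $k$ attains the minimum defining $c_\pm$ and $y=-k\pm\sqrt2\abs{k}$. Below, $k$ is the control needed to hold a vehicle at speed $0$ or $1$, and $y$ is the response of its follower.

\begin{lemma}
\label{lem:sharp}
Consider a sequence of deterministic controls, each with a pair of equilibria, such that $A_1,A_2\to m\in(0,1)$ and $\epsilon\to0$. Then
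$$ r_1-r_2\leq\frac{E_1}{c_+}+\frac{E_2}{c_-}+o(\epsilon). $$
\end{lemma}
\begin{proof}
Let $g_\wedge:=\min\{g_1,g_2\}$ and $r_\wedge:=\iint w\,g_\wedge\otimes g_\wedge$. It suffices to prove $\psi(r_i-r_\wedge)\leq E_i+o(\epsilon)$ for $i=1,2$. By symmetry we take $i=1$, and $\ave{\cdot}$ refers to $g_1$.

Let $\ell:=\log(g_1/g_2)$ and $\theta:=1-g_\wedge/g_1=(1-\exp(-\ell))_+$. Then $0\leq\theta\leq1$ and $\ave{\theta^2}\leq\ave{\theta}=\tau/2\lesssim\epsilon$. By~\eqref{eq:equil}, $\frac{\lambda}{2}\ell'=A_1-A_2+W_1-W_2$, and by the Cauchy-Schwarz inequality
$$ (W_1-W_2)^2(x)\leq\tau\int w^2(x,x_\ast)(g_1+g_2)(x_\ast)\,dx_\ast. $$
Multiplying by $g_\wedge(x)$ and integrating, we obtain
\begin{equation}
	\ave{(\theta')^2}\leq\int(\ell')^2g_\wedge\lesssim(A_1-A_2)^2+\tau(E_1+E_2)\lesssim\epsilon^2.
	\label{eq:dirichlet}
\end{equation}

Next, let $U(x_\ast):=\int w(x,x_\ast)g_1(x)\,dx-r_1$. In $L^2(g_1\otimes g_1)$, the functions $W_1(x)$ and $U(x_\ast)$ are the projections of $w$ onto two orthogonal subspaces. Hence
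\begin{equation}
	\ave{W_1^2+U^2}\leq E_1.
	\label{eq:bessel}
\end{equation}
Furthermore,
$$ r_1-r_\wedge=\iint w\bigl(\theta(x)+\theta(x_\ast)-\theta(x)\theta(x_\ast)\bigr)g_1\otimes g_1=\ave{(W_1+U)\theta}+O(\tau\sqrt{E_1}). $$

Only the extreme speeds contribute to this average. Indeed, $g_i\to\beta_m$ in $L^1$ by Lemma~\ref{lem:TV}, then in $W^{1,1}$ by~\eqref{eq:equil}, hence uniformly. So $\theta\to0$ locally uniformly, and we can let $L\to+\infty$ slowly enough that $\sup_{\abs{x}\leq2L}\theta\to0$. Define
$$ \theta_{-m}:=\theta\cdot[-x/L-1]_0^1, \qquad \theta_{1-m}:=\theta\cdot[x/L-1]_0^1. $$
The remainder $\theta-\sum_k\theta_k$, where $k\in\{-m,\,1-m\}$, has mean square $o(\epsilon)$. By~\eqref{eq:bessel},
\begin{equation}
	r_1-r_\wedge=\sum_k\ave{(W_1+U)\theta_k}+o(\epsilon).
	\label{eq:tails}
\end{equation}
Owing to~\eqref{eq:dirichlet},
$$ \abs{\ave{\theta_k'}}\leq\ave{(\theta')^2}^{1/2}\ave{\mathbf{1}_{\abs{x}>L}}^{1/2}+\tau/L=o(\epsilon). $$
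On the support of $\theta_k$ we have $v-A_1=k+o(1)$. Thus~\eqref{eq:weak} with $\varphi=\theta_k$ gives $\ave{(W_1-k)\theta_k}=o(\epsilon)$. Since $k^2\leq W_1^2-2k(W_1-k)$, we also get $k^2\ave{\theta_k}\leq\ave{W_1^2\theta_k}+o(\epsilon)$. The function $\psi$ is sublinear, so~\eqref{eq:tails},~\eqref{eq:tangent} and~\eqref{eq:bessel} yield
\begin{align*}
	\psi(r_1-r_\wedge) &\leq\sum_k\ave{\psi(k+U)\theta_k}+o(\epsilon)\leq\sum_k\ave{(k^2+U^2)\theta_k}+o(\epsilon) \\
	&\leq\sum_k\ave{(W_1^2+U^2)\theta_k}+o(\epsilon)\leq E_1+o(\epsilon). \qedhere
\end{align*}
\end{proof}

\section{Uncertainty damping with bounded effort}
\label{sect:upper}
\subsection{Description of the control}
We divide the speeds into a \textit{bulk} and two \textit{reservoirs}, separated by almost empty \textit{gates}. A vehicle in a gate reacts strongly to the speed of its leader. This costs little, because such vehicles are rare, but it decides how the mass is shared. The first reservoir fills when traffic is too fast and the second when it is too slow.

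Fix a reference speed $m\in(0,1)$, thresholds $0<m_-<m_+<1$, endpoints $e_1,e_2\in\{0,1\}$ and responses $h_1,h_2\in\R$, and set $k_j:=e_j-m$. The control depends on three more parameters $L,K,n\geq1$. We say that a statement holds for \textit{large parameters} if it holds for all large $L$, all $K$ large in terms of $L$, and all $n$ large in terms of $L$ and $K$.

Let $x_0:=0$ and $x_j:=3jL(2e_j-1)$ for $j=1,2$. The intervals $\Omega_j:=(x_j-L,\,x_j+L)$, $j=0,1,2$, have disjoint closures. Define
$$ \sigma(x):=\cos\frac{\pi(x-x_j)}{2L}\ \text{ in } \Omega_j, \qquad \sigma:=0\ \text{ elsewhere}, \qquad \omega:=\sigma^2+\frac1n. $$
Let $\zeta_0,\zeta_1,\zeta_2$ be a smooth partition of unity with $\zeta_j=1$ in $\Omega_j$. We take these functions monotone in each of the two gates between the intervals, and constant in the two outer half-lines. Let $\chi\in C_c^\infty(\R;[0,1])$ equal $1$ in $[-7L,7L]$. The functions $\zeta_j$ and $\chi$ do not depend on $K$, $n$. The control is
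\begin{equation}
	\begin{aligned}
		w:={}&\frac{\lambda\omega'(x)}{2\omega(x)}+\chi(x)\sum_{j=1}^2\bigl(k_j\zeta_j(x)+h_j\zeta_0(x)\zeta_j(x_\ast)\bigr) \\
		&+\frac{\lambda K}{2}\bigl(\zeta_1'(x)(v_\ast-m_+)+\zeta_2'(x)(m_--v_\ast)\bigr).
	\end{aligned}
	\label{eq:control}
\end{equation}
It is deterministic and Lipschitz continuous in $(v,v_\ast)\in[0,1]^2$. It vanishes for $v$ near $0$ and $1$, so it does not push vehicles out of the physical range. We call the design \textit{ordered} if $e_1=0$, $e_2=1$ and $h_1\leq0\leq h_2$.

\subsection{Equilibria}
\label{sect:equilibria}
The drift depends on the distribution only through $V$ and the vector $S=(S_0,S_1,S_2)$ of the averages of the $\zeta_j$'s, which lies in the unit simplex. Put
$$ H:=h_1S_1+h_2S_2, \qquad G_0:=0, \qquad G_1:=V-m_+, \qquad G_2:=m_--V. $$
For given $(V,S)$, equation~\eqref{eq:equil} is solved by the probability density
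\begin{equation}
	g\propto\omega\,\beta_A\exp\left(\frac{2}{\lambda}\int_0^x\chi\,(k_1\zeta_1+k_2\zeta_2+H\zeta_0)+KG_1\zeta_1+KG_2\zeta_2\right).
	\label{eq:g}
\end{equation}
Equilibria correspond to the fixed points of the continuous map $(V,S)\mapsto(\ave{v},(\ave{\zeta_j})_j)$, which exist by Brouwer's theorem. The pairs formed by $z\in I_Z$ and a fixed point make up a compact set, so the lexicographically smallest fixed point is a Borel function of $z$.

Consider the values $(z,V,S,E)$ at the fixed points, with $z$ free in $I_Z$. Take cluster points as $n\to\infty$, then cluster points of these as $K\to\infty$, and finally as $L\to\infty$, allowing $E=+\infty$. We call the resulting points $(z,V,\mu,E)$ \textit{limit states}. By compactness, an open set containing all limit states contains all the values $(z,V,S,E)$ for large parameters.

\begin{lemma}
\label{lem:limit}
Every limit state has the following properties, where $A$, $H$, $G_j$ are evaluated at $(z,V,\mu)$:
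\begin{enumerate}
\item[(i)] $\mu_j>0$ only if $G_j=\max\{G_0,G_1,G_2\}$;
\item[(ii)] $V=\mu_0[A+H]_0^1+\mu_1e_1+\mu_2e_2$;
\item[(iii)] if $0<A+H<1$ then $E=\sum_{j=1}^2\mu_j\bigl((e_j-A)^2+(A-m)^2+\mu_0h_j^2\bigr)$.
\end{enumerate}
The same holds if $G_1,G_2$ are replaced in~\eqref{eq:g} and in (i) by any fixed continuous functions of $(V,S)$, with $E$ still computed from~\eqref{eq:control}.
\end{lemma}
\begin{proof}
Let $a_0:=A+H$ and $a_j:=A+k_j$ for $j=1,2$. Let $\nu_j$ be the probability density in $\Omega_j$ such that
\begin{equation}
	\frac{\lambda}{2}\nu_j'=\bar{b}_j\nu_j, \qquad \bar{b}_j:=a_j-v+\lambda\frac{\sigma'}{\sigma}.
	\label{eq:nu}
\end{equation}
Let $n\to\infty$ along a sequence on which $(z,V,S)$ converges. Then $g\to\sum_jS_j\nu_j$, where $S_j$ is proportional to $\exp(KG_j)$ up to factors bounded above and below independently of $K$. Since $(\omega')^2/\omega\leq4(\sigma')^2$, dominated convergence applies to the effort. The last term of~\eqref{eq:control} is supported in the gates and disappears. With $h_0:=0$, the limit of $E$ is
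\begin{equation}
	S_0\sum_{i=0}^2S_i\int\Bigl(\lambda\frac{\sigma'}{\sigma}+h_i\Bigr)^2\nu_0+\sum_{j=1}^2S_j\int\Bigl(\lambda\frac{\sigma'}{\sigma}+k_j\Bigr)^2\nu_j.
	\label{eq:Elimit}
\end{equation}
Letting $K\to\infty$ preserves~\eqref{eq:Elimit} and $V=\sum_jS_j\int v\nu_j$, and gives $S_j(\max_iG_i-G_j)=0$. This relation is closed, so (i) holds.

Now let $L\to\infty$. If $a_0\in(0,1)$ then $\nu_0\propto\sigma^2\beta_{a_0}$ in $\Omega_0$. Hence $\int v\nu_0\to a_0$ and $\int(\sigma'/\sigma)^2\nu_0=O(L^{-2})$, locally uniformly in $a_0$. As $\int v\nu_0\in[0,1]$ increases with $a_0$, it tends to $[a_0]_0^1$ uniformly in $a_0\in\R$. For $j=1,2$ we have $\abs{v-e_j}\leq\exp(-2L)$ in $\Omega_j$, and (ii) follows.

The last bound also shows that $\nu_j$ equals, up to a factor $1+o(1)$ uniform in $x$, the probability density in $\Omega_j$ proportional to $\sigma^2\exp(2(A-m)x/\lambda)$. Integration by parts shows that, under this density, $\lambda\sigma'/\sigma$ has mean $m-A$ and second moment $2(A-m)^2+(\frac{\lambda\pi}{2L})^2$. The last integral in~\eqref{eq:Elimit} therefore tends to $(e_j-A)^2+(A-m)^2$, which proves (iii).
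\end{proof}

\begin{lemma}
\label{lem:ordered}
In an ordered design, every limit state satisfies $V=[V^0]_{m_-}^{m_+}$. Either $\mu_0=1$ and $E=0$, or $\mu_j>0$ for exactly one $j\in\{1,2\}$ and
\begin{equation}
	V-A=\mu_j(e_j-A+\mu_0h_j), \qquad E=\mu_j\bigl((e_j-A)^2+(A-m)^2+\mu_0h_j^2\bigr).
	\label{eq:one}
\end{equation}
\end{lemma}
\begin{proof}
We apply Lemma~\ref{lem:limit}. If $\mu_0=1$ then $E=0$ and $V=A$, that is $V=V^0$, while (i) gives $m_-\leq V\leq m_+$. If $\mu_1>0$ then (i) gives $V\geq m_+$, so $G_2<0$ and $\mu_2=0$. By (ii), $\mu_0>0$ and $0<A+H\leq A<1$. Hence~\eqref{eq:one} holds, and (i) gives $V=m_+$. Finally,~\eqref{eq:one} shows that $V<A$, which means $V<V^0$. The case $\mu_2>0$ is symmetric.
\end{proof}

\subsection{Large time trend of the mean speed}
A high gain might make the mean speed oscillate far from its equilibrium value. We show that this does not happen. By a \textit{solution} of~\eqref{eq:FP} we mean the law of a process in $[0,1]$, with arbitrary initial law, satisfying
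$$ dv_t=b(t,v_t)\,dt+\sqrt{\lambda}D(v_t)\,d\mathscr{B}_t, \qquad b:=A-v+W, $$
where $\mathscr{B}$ is a Brownian motion and $A$, $W$ are computed from the law of $v_t$. Here $b$ is Lipschitz continuous in $v$ and points inwards at $0$ and $1$, and $D$ is $\frac12$-H\"older continuous. For such coefficients pathwise uniqueness holds. If two processes are driven by the same noise, their difference has no local time at zero, and they remain ordered if their drifts and initial values are ordered~\cite[Chapter IX, \S3]{RY}.

\begin{proposition}
\label{prop:dynamics}
Consider an ordered design and let $\eta>0$. For large parameters, for every $z\in I_Z$ and every solution of~\eqref{eq:FP},
$$ m_--\eta\leq\liminf_{t\to+\infty}V(t)\leq\limsup_{t\to+\infty}V(t)\leq m_++\eta. $$
\end{proposition}
\begin{proof}
We prove the upper bound, the lower one being symmetric. We regard $V(t)$, $S(t)$ as given functions, so that $v_t$ is a time-inhomogeneous strong Markov process with generator $\mathscr{L}_t=\frac{\lambda}{2}D^2\partial_v^2+b\,\partial_v$. Fix $L$ such that $v<m_+$ in $\Omega_1$. Below, $C$ depends only on $h_1,h_2$, and $\epsilon>0$ is fixed so small that all the errors $C\epsilon$ are less than $\eta/2$. The size of $K$ is set in Step~3, in terms of $L$, $\epsilon$, $\eta$ and the fixed data. Steps~1 and~2 hold for every $K$, once $n$ is large. All estimates are uniform in $z$ and in the solution.

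\textit{Step 1: vehicles seldom change interval.} The centres $x_0,x_1,x_2$ divide $[0,1]$ into four pieces. For each inner piece choose a speed $v^\circ$ in its gate. For the left and the right piece put $v^\circ=-1$ and $v^\circ=2$, respectively. In each piece $(v-v^\circ)\omega'\geq0$. Hence $\Lambda:=\cosh(N(v-v^\circ))$ satisfies
$$ \mathscr{L}_t\Lambda\geq N\Lambda\left(\frac{\lambda}{2}ND^2+b^\circ\tanh(N(v-v^\circ))\right), \qquad b^\circ:=b-\frac{\lambda\omega'}{2\omega}. $$
The drift $b^\circ$ is bounded independently of $n$ and equals $A-v$ near $v=0,1$. So $\mathscr{L}_t\Lambda\geq1$ for some $N$ independent of $n$. By Dynkin's formula, from any time and any speed the expected time to reach a centre is at most some $T_0\geq1$ independent of $n$. Put $T:=T_0/\epsilon$.

Let $0<s<1$. In $\{\sigma\geq s\}$ we have $\omega'/\omega\to2\sigma'/\sigma$ uniformly as $n\to\infty$. In this set, for large $n$,
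$$ \mathscr{L}_t(-\log\sigma)=\frac{\lambda}{2D^2}\left(\frac{\pi^2}{4L^2}-\Bigl(\frac{\sigma'}{\sigma}\Bigr)^2+O\Bigl(\frac{\abs{\sigma'}}{\sigma}\Bigr)\right)\leq C_L, $$
with $C_L$ independent of $s$ and $n$. Starting from a centre, $\sigma$ therefore falls to $s$ within time $2T$ with probability at most $2C_LT/\abs{\log s}$. We fix $s$ so that this is at most $\epsilon$.

Let $t\geq T$. In each of the periods $[t-T,t]$ and $[t,t+T]$, a centre is visited with probability at least $1-\epsilon$. Applying the last estimate at the first visit after $t-T$, we find that the following event has probability at least $1-3\epsilon$:
\begin{equation}
	\text{during $[t,t+T]$ the process stays in one component of $\{\sigma>s\}$ and visits its centre.}
	\label{eq:event}
\end{equation}
In particular, $\abs{S_j(t')-S_j(t)}\leq3\epsilon$ for $t'\in[t,t+T]$.

\textit{Step 2: the masses determine the mean speed.} Let $M_j(a_j):=\int v\nu_j$, cf.~\eqref{eq:nu}. Its derivative is $\frac{2}{\lambda}\Cov_{\nu_j}(v,x)$. This lies in $[0,1]$, because $\sigma'/\sigma$ is decreasing and integration by parts gives $\frac{\lambda}{2}=-\Cov_{\nu_j}(\bar{b}_j,x)\geq\Cov_{\nu_j}(v,x)$. Since $Q\leq\frac14$, the equation $V=\sum_jS_jM_j(a_j)$ has a unique solution $V=\cV(S)$. We regard $\cV$ as a function of $(S_1,S_2)$. As $M_1<M_0<M_2$ and $h_1\leq0\leq h_2$, it is non-increasing in $S_1$, non-decreasing in $S_2$ and $C$-Lipschitz. We claim that
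\begin{equation}
	\abs{V(t)-\cV(S(t))}\leq C\epsilon \qquad \forall\,t\geq2T.
	\label{eq:slaved}
\end{equation}

Fix $t\geq T$, let $\bar{V}:=\cV(S(t))$ and compute $\bar{b}_j$, $\nu_j$ from $(\bar{V},S(t))$. Choose a label $j$ with conditional probability $\zeta_j(v_t)$, and draw $\bar{v}_t$ from $\nu_j$. Let $\bar{v}$ evolve with drift $\bar{b}_j$ and with the same diffusion coefficient and Brownian motion as $v$. The endpoints of $\Omega_j$ are inaccessible, since $1/\sigma^2$ is not integrable there. So $\bar{v}$ is stationary, with mean $\bar{V}$.

Let $\vartheta:=\inf\{t'\geq t\,:\,\sigma(v_{t'})\leq s\}$. For $t\leq t'<\min\{\vartheta,t+T\}$ and large $n$,
$$ \abs{b(t',v_{t'})-\bar{b}_j(v_{t'})}\leq\tfrac14\abs{V(t')-\bar{V}}+C\epsilon. $$
Put $d(t'):=\E(\abs{v_{t'}-\bar{v}_{t'}}\mathbf{1}_{t'<\vartheta})$ for $t'\in[t,t+T]$. By~\eqref{eq:event}, $\abs{V(t')-\bar{V}}\leq d(t')+3\epsilon$. As $\partial_v\bar{b}_j\leq-1$, Tanaka's formula for $e^{t'}\abs{v_{t'}-\bar{v}_{t'}}$, stopped at $\vartheta$, gives
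$$ d(t')\leq e^{-(t'-t)}+\int_t^{t'}e^{-(t'-t'')}\left(\tfrac14d(t'')+C\epsilon\right)dt''. $$
By Gr\"onwall's lemma, $d(t+T)\leq e^{-3T/4}+C\epsilon$. Since $T\geq1/\epsilon$ and the masses have changed by at most $3\epsilon$, this proves~\eqref{eq:slaved} at time $t+T$.

\textit{Step 3: the gates act in the right direction.} Suppose that $V\geq m_++\eta/2$ in $[t_0,t_1]$, with $t_0\geq2T$. Since $\zeta_1'\leq0\leq\zeta_2'$, in this period
$$ b\leq\hat{b}:=P+Q-v+C\chi+\frac{\lambda\omega'}{2\omega}+\frac{\lambda K\eta}{4}(\zeta_1-\zeta_2)'. $$
The time-homogeneous diffusion with drift $\hat{b}$ is ergodic. Its invariant law $\Pi$ has density proportional to $\omega\beta_{P+Q}\exp(K\eta(\zeta_1-\zeta_2)/2)$, up to factors bounded above and below independently of $K$ and $n$. Hence, for $j=0,1,2$,
$$ \limsup_{n\to\infty}\frac{\Pi(x>x_j+L)}{\Pi(x\geq x_j)}\leq C_L'\,e^{-K\eta/2}, $$
with $C_L'$ independent of $K$. We take $K$, and then $n$, so large that these ratios are at most $\epsilon$. By monotonicity in the initial point and invariance of $\Pi$, the $j$th ratio bounds the probability that this diffusion, started at $x_j$, lies to the right of $\Omega_j$ at any given time.

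We use~\eqref{eq:event} at time $t_0$. If the first visit to a centre occurs before $t_1$, we compare the two diffusions from then on. With probability at least $1-4\epsilon$, the speed $v_{t_0}$ lies in some $\Omega_j$ and $v_{t_1}$ is not to the right of $\Omega_j$. Therefore $S_1(t_1)\geq S_1(t_0)-4\epsilon$ and $S_2(t_1)\leq S_2(t_0)+4\epsilon$. By Step~2,
\begin{equation}
	V(t_1)\leq V(t_0)+C\epsilon<V(t_0)+\eta/2.
	\label{eq:excursion}
\end{equation}
Moreover, $V\geq m_++\eta/2$ cannot hold for all large times. Otherwise, by comparison and ergodicity, the upper limit of the time averages of $V$ would be at most $\int v\,d\Pi\leq m_++\epsilon$. So $V<m_++\eta/2$ at some time after $2T$. From then on,~\eqref{eq:excursion} keeps every excursion above $m_++\eta/2$ below $m_++\eta$.
\end{proof}

\begin{theorem}
\label{theo:upper}
Let $v_d\in(0,1)$ and $\eta>0$. There is a Lipschitz continuous deterministic control such that, for every $z\in I_Z$, equilibria exist and all of them satisfy
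$$ \abs{V-v_d}\leq\eta, \qquad E\leq2\abs{V^0(z)-v_d}+\eta. $$
Moreover, every solution of~\eqref{eq:FP} satisfies $\limsup_{t\to+\infty}\abs{V(t)-v_d}\leq\eta$. Consequently, for every law of $z$ in $I_Z$,
$$ \Delta_0\lesssim\cE_c\leq2\Delta_0. $$
\end{theorem}
\begin{proof}
We may assume $\eta$ small. Take the ordered design with $m=v_d$, $m_\pm=v_d\pm\eta/2$ and $h_1=h_2=0$. In a limit state with $\mu_j>0$, $j\in\{1,2\}$, the point $m$ lies between $A$ and $e_j$. By~\eqref{eq:one},
$$ E\leq2\mu_j(e_j-A)^2\leq2\abs{V-A}\leq2\abs{V-V^0}\leq2\abs{v_d-V^0}. $$
The assertions on equilibria and solutions follow, for large parameters, from Lemma~\ref{lem:ordered} and Proposition~\ref{prop:dynamics}. Choosing for $v_d$ a median of $V^0(z)$ and letting $\eta\to0^+$ gives $\cE_c\leq2\Delta_0$. The lower bound follows from Theorem~\ref{theo:lower}.
\end{proof}

\section{The optimal trade-off for small uncertainty}
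\label{sect:sharp}
Let $z=z_0+\delta\xi$, where $z_0>0$, $\xi$ is a bounded random variable and $\delta\to0^+$. We take for $I_Z$ the interval of centre $z_0$ and radius $\delta\norm{\xi}_\infty$, and write $\cS_\delta$, $\cE_{c,\delta}$. Set
$$ m:=V^0(z_0), \qquad q:=1-Q(z_0), \qquad Y:=\partial_zV^0(z_0)\,\xi, $$
so that $V^0(z)=m+\delta Y+O(\delta^2)$. With $\psi$ as in~\eqref{eq:psi}, define for $B\geq0$
\begin{equation}
	\Sigma(B):=\inf\bigl\{\sd(Z)\,:\,q\,\E(\psi(Z-Y))\leq B\bigr\}, \qquad B_c:=q\min_{y\in\R}\E(\psi(y-Y)),
	\label{eq:Sigma}
\end{equation}
where $Z$ ranges over the bounded Borel functions of $\xi$. The function $\Sigma$ is finite, non-increasing and convex, hence continuous for $B>0$. It is computed by truncating $Y$.

\begin{lemma}
\label{lem:clip}
The infimum in~\eqref{eq:Sigma} is attained by $Z=[Y]_{y_-}^{y_+}$ for some $y_-\leq y_+$. In particular, $\Sigma(B)=0$ if and only if $B\geq B_c$.
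\end{lemma}
\begin{proof}
Let $Z$ be admissible and $R:=\norm{Y}_\infty$. Truncating $Z$ at $\pm R$ increases neither its variance nor its cost, so we assume that $\bar{y}:=\E(Z)\in[-R,R]$. Let $\tilde{Z}$ be the projection of $Z$ onto the segment between $\bar{y}$ and $Y$. Then $\abs{\tilde{Z}-\bar{y}}\leq\abs{Z-\bar{y}}$ and $\psi(\tilde{Z}-Y)\leq\psi(Z-Y)$.

By continuity, there are $-R\leq y_-\leq\bar{y}\leq y_+\leq R$ such that $Z^\ast:=[Y]_{y_-}^{y_+}$ has the same integral as $\tilde{Z}$ on each of the events $\{Y>\bar{y}\}$ and $\{Y<\bar{y}\}$. The two variables then have the same cost. On $\{Y>\bar{y}\}$,
$$ (\tilde{Z}-\bar{y})^2-(Z^\ast-\bar{y})^2\geq2(Z^\ast-\bar{y})(\tilde{Z}-Z^\ast)\geq2(y_+-\bar{y})(\tilde{Z}-Z^\ast), $$
because $Z^\ast<y_+$ implies $Z^\ast=Y\geq\tilde{Z}$. The last term has zero integral on this event. The other event is symmetric, so $\Var(Z^\ast)\leq\E((Z^\ast-\bar{y})^2)\leq\Var(Z)$. We conclude by compactness in $(y_-,y_+)$.
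\end{proof}

\begin{theorem}
\label{theo:sharp}
Fix $\rho\in(0,1)$, $\lambda>0$, $z_0>0$ and a bounded random variable $\xi$. For every $B>0$,
$$ \lim_{\delta\to0^+}\frac{\cS_\delta(B\delta)}{\delta}=\Sigma(B), \qquad \text{and moreover} \qquad \lim_{\delta\to0^+}\frac{\cE_{c,\delta}}{\delta}=B_c. $$
If $8m(1-m)\geq1$, the upper bounds are achieved by ordered designs, whichever equilibria are chosen.
\end{theorem}
\begin{proof}
\textit{Lower bound.} Consider a sequence $\delta\to0^+$ and controls with $\cE\leq B\delta$. Since $w=0$ is allowed, we may assume $\varsigma_\infty\leq\varsigma_0=O(\delta)$. Fix a large $N$ and let
$$ \Gamma:=\{z\in I_Z\,:\,E(z)\leq N\delta,\ \abs{V(z)-\E_z(V)}\leq N\delta\}. $$
Its complement has probability $O(1/N)$. In $\Gamma$, equation~\eqref{eq:r} gives $V-V^0=O(\sqrt{\delta})$. Hence, uniformly in $\Gamma$,
$$ A\to m, \qquad r=q(V-m-\delta Y)+o(\delta). $$
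For $z_1,z_2\in\Gamma$ we have $E_1+E_2+\abs{A_1-A_2}=O(N\delta)$. Lemma~\ref{lem:sharp} applies to every sequence of such pairs, so its error is $o(\delta)$ uniformly in $\Gamma\times\Gamma$. Letting $\bar{r}:=\sup_\Gamma(r-E/c_+)$, we deduce
$$ -E/c_--o(\delta)\leq r-\bar{r}\leq E/c_+ \qquad \text{in } \Gamma. $$
Therefore $Z:=(V-m-\bar{r}/q)/\delta$ satisfies $q\psi(Z-Y)\leq E/\delta+o(1)$ in $\Gamma$. Its truncation $\tilde{Z}$ at $\pm\norm{Y}_\infty$ satisfies the same inequality, and $\psi(\tilde{Z}-Y)$ is bounded independently of $\delta$ and $N$. Thus
$$ q\,\E(\psi(\tilde{Z}-Y))\leq B+O(1/N)+o(1), \qquad \sd(\tilde{Z})\leq\varsigma_\infty/\delta. $$
Letting $\delta\to0^+$ and then $N\to\infty$ gives $\liminf\cS_\delta(B\delta)/\delta\geq\Sigma(B)$. As $\Sigma(B)>0$ for $B<B_c$, also $\liminf\cE_{c,\delta}/\delta\geq B_c$.

\textit{Upper bound.} Given $y_-\leq y_+$ and $0<\eta\leq\delta^2$, we use~\eqref{eq:control} with $m_-:=m+\delta y_-$ and $m_+:=m+\delta y_++\eta$. We choose $e_1$, $e_2$ so that $k_1$, $k_2$ attain the minima defining $c_-$, $c_+$, respectively, and we put
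$$ h_1:=-k_1-\sqrt2\abs{k_1}, \qquad h_2:=-k_2+\sqrt2\abs{k_2}. $$
Then $k_1+h_1<0<k_2+h_2$ and $\psi(k_j+h_j)=k_j^2+h_j^2$. We claim that the equilibria can be chosen so that their limit states satisfy the conclusions of Lemma~\ref{lem:ordered}, with $\mu_1,\mu_2=O(\delta)$.

If $8m(1-m)\geq1$ we can take $e_1=0$, $e_2=1$, and the design is ordered. Lemma~\ref{lem:ordered} applies to all equilibria and gives $V-A=O(\delta)$. Since $\abs{e_j-A+\mu_0h_j}\geq\min\{A,1-A\}$, the claim follows from~\eqref{eq:one}.

For general $m$, fix a small $\bar{\mu}>0$ independent of $\delta$. Consider the fixed points, which again exist, obtained by replacing $G_j$ in~\eqref{eq:g} with
$$ \tilde{G}_j:=G_j-(S_j-\bar{\mu})_+/\bar{\mu}, \qquad j=1,2. $$
As $G_j<1$, Lemma~\ref{lem:limit}(i) shows that their limit states have $\mu_1,\mu_2\leq2\bar{\mu}$. Hence $\mu_0>0$ and $0<A+H<1$. It follows that $\tilde{G}_j\leq0$, with equality if $\mu_j>0$. Since $\tilde{G}_1+\tilde{G}_2<0$, at most one reservoir is occupied. If none is, then $V=V^0\in[m_-,m_+]$ and $E=0$. If $\mu_1>0$, then~\eqref{eq:one} holds. It gives $A=m+O(\bar{\mu}+\delta)$ and
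$$ (1-Q)(V-V^0)=\mu_1\bigl(k_1+h_1+O(\bar{\mu}+\delta)\bigr). $$
The last factor is negative and bounded away from zero, while $V\geq m_+\geq V^0-O(\delta)$. So $\mu_1=O(\delta)<\bar{\mu}$, whence $G_1=0$ and $V=m_+<V^0$. The case $\mu_2>0$ is symmetric. For large parameters, these fixed points thus have $S_1,S_2<\bar{\mu}$ and are true equilibria. We select them measurably as in Section~\ref{sect:equilibria}, and the claim is proved.

In the limit states we now have $A=m+O(\delta)$, and~\eqref{eq:one} yields $E=\psi(V-A)+O(\delta^2)$. We take the parameters so large that $V$ and $E$ are within $\eta$ of these expressions. With $Z:=[Y]_{y_-}^{y_+}$, we obtain
$$ \cE\leq\delta q\,\E(\psi(Z-Y))+O(\delta^2), \qquad \varsigma_\infty\leq\delta\sd(Z)+O(\delta^2), $$
uniformly in $\eta$. Choose $Z$ optimal for a budget $B'<B$, by Lemma~\ref{lem:clip}, and let $B'\to B$. This gives $\limsup\cS_\delta(B\delta)/\delta\leq\Sigma(B)$. Finally, let $y_-=y_+$ be a minimiser in the definition of $B_c$. Then $\varsigma_\infty\leq2\eta$, and $\eta$ is arbitrarily small for fixed $\delta$. Hence $\cE_{c,\delta}\leq B_c\delta+O(\delta^2)$.
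\end{proof}

For example, let $\xi=\pm1$ with equal probabilities, which corresponds to two classes of vehicles in the interpretation of~\cite{TZ}. It is optimal to correct only the class for which this is cheaper, and $\Sigma(B)=\sd(Y)(1-B/B_c)_+$. The least scattering decreases linearly with the effort and vanishes at
$$ \cE_{c,\delta}\sim2(\sqrt2-1)\,q\min\{m,\,1-m\}\,\varsigma_0. $$
By~\eqref{eq:pc}, the critical penetration rate is of order $\sqrt{\varsigma_0}/\bar{u}$, against $\varsigma_0/\bar{u}$ for uncertain controls, cf. Remark~\ref{rem:uncertain}. These orders hold for every non-constant $\xi$, because then $B_c>0$. By comparison, an effort $O(\delta)$ allows the linear control~\eqref{eq:TZ} only $p^\ast=O(\sqrt{\delta})$, which leaves $\varsigma_\infty\sim\varsigma_0$.

\section{Conclusions}
\label{sect:conclusions}
In the Fokker-Planck model of~\cite{TZ}, the effort needed to dampen the scattering depends on what the control observes. If it sees only its own speed, and the mean speed stays away from $0$ and $1$, the effort must diverge as the scattering vanishes. If it also sees the leading vehicle, an effort of order $\Delta_0$ is necessary and sufficient. If it knows the uncertain parameter, the order is $\varsigma_0^2$. For small uncertainty, the intermediate case is solved with exact constants.

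Our controls mark a theoretical limit and are not meant as driving protocols. They hold a fraction of the vehicles near the extreme speeds, which by~\eqref{eq:tails} is where the correction must come from in the regime of Theorem~\ref{theo:sharp}. They make the scattering arbitrarily small rather than zero, and their peak amplitude grows with the accuracy. We have measured the effort at equilibrium, and we have proved asymptotic confinement of the mean speed, for ordered designs, without a rate. Finally, the limit in Theorem~\ref{theo:sharp} is taken at fixed $\lambda$. How the trade-off changes when the relaxation time is constrained remains open.

\begin{thebibliography}{99}

\bibitem{AHP}
G.~Albi, M.~Herty, and L.~Pareschi.
Kinetic description of optimal control problems and applications to opinion consensus.
\textit{Commun. Math. Sci.}, 13(6):1407--1429, 2015.

\bibitem{AHS}
G.~Albi, M.~Herty, and C.~Segala.
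Robust feedback stabilization of interacting multi-agent systems under uncertainty.
arXiv:2210.01699, 2022.

\bibitem{Bic}
P.~J. Bickel.
Minimax estimation of the mean of a normal distribution when the parameter space is restricted.
\textit{Ann. Statist.}, 9(6):1301--1309, 1981.

\bibitem{CR}
D.~G. Chapman and H.~Robbins.
Minimum variance estimation without regularity assumptions.
\textit{Ann. Math. Statist.}, 22(4):581--586, 1951.

\bibitem{CPT}
F.~A. Chiarello, B.~Piccoli, and A.~Tosin.
Multiscale control of generic second order traffic models by driver-assist vehicles.
arXiv:2008.07439, 2020.

\bibitem{DTZ}
G.~Dimarco, A.~Tosin, and M.~Zanella.
Kinetic derivation of Aw-Rascle-Zhang-type traffic models with driver-assist vehicles.
arXiv:2101.04066, 2021.

\bibitem{FMZ}
J.~Franceschi, A.~Medaglia, and M.~Zanella.
On the optimal control of kinetic epidemic models with uncertain social features.
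arXiv:2210.09201, 2022.

\bibitem{GKR}
P.~A. Guth, K.~Kunisch, and S.~S. Rodrigues.
Tracking optimal feedback control under uncertain parameters.
arXiv:2402.00526, 2024.

\bibitem{Hoe}
W.~Hoeffding.
A class of statistics with asymptotically normal distribution.
\textit{Ann. Math. Statist.}, 19(3):293--325, 1948.

\bibitem{Kra}
H.~A. Kramers.
Brownian motion in a field of force and the diffusion model of chemical reactions.
\textit{Physica}, 7(4):284--304, 1940.

\bibitem{LVP}
I.~Lestas, G.~Vinnicombe, and J.~Paulsson.
Fundamental limits on the suppression of molecular fluctuations.
\textit{Nature}, 467:174--178, 2010.

\bibitem{Med}
A.~Medaglia et al.
Uncertainty quantification and control of kinetic models of tumour growth under clinical uncertainties.
\textit{Int. J. Non-Linear Mech.}, 141:103933, 2022.

\bibitem{PTZ}
B.~Piccoli, A.~Tosin, and M.~Zanella.
Model-based assessment of the impact of driver-assist vehicles using kinetic theory.
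arXiv:1911.04911, 2019.

\bibitem{RY}
D.~Revuz and M.~Yor.
\textit{Continuous Martingales and Brownian Motion}.
Springer, third edition, 1999.

\bibitem{Ste}
C.~Stein.
\textit{Approximate Computation of Expectations}.
Institute of Mathematical Statistics, 1986.

\bibitem{TZ19}
A.~Tosin and M.~Zanella.
Kinetic-controlled hydrodynamics for traffic models with driver-assist vehicles.
\textit{Multiscale Model. Simul.}, 17(2):716--749, 2019.

\bibitem{TZ}
A.~Tosin and M.~Zanella.
Uncertainty damping in kinetic traffic models by driver-assist controls.
arXiv:1904.00257, 2019.

\bibitem{Wit}
H.~S. Witsenhausen.
A counterexample in stochastic optimum control.
\textit{SIAM J. Control}, 6(1):131--147, 1968.

\end{thebibliography}

\end{document}
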